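# Undecidable Outcomes of an ℓ₁ Elastic Interior-Point Method with a Single Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ₁ elastic interior-point method of Coulibaly and Orban signals degeneracy by driving its penalty parameter to infinity. We construct a fixed problem, with four variables and seven inequality constraints, on which it is undecidable from the initial data whether this happens. When the parameter stays bounded, its final value has no computable bound. On a variant of the problem, it is undecidable whether the method ever comes near the optimal value. The results assume geometric parameter updates, the Euclidean multiplier test with threshold in $[0.99,1)$, inner tolerances $o(\mu)$ in the barrier parameter $\mu$, and a warm-started inner solver with bounded steps and sufficient decrease. The first problem is polynomial when the two update factors are rational powers of each other. For such factors, we also show that semialgebraic subproblems with a single stationary point, solved exactly, give an eventually periodic pattern of updates.

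## 1. Introduction

We study the elastic method of Coulibaly and Orban (2009), hereafter CO, on problems of the form

$$\underset{x}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)\ge 0, \tag{NLP}$$

where $f$ and $c$ are twice continuously differentiable. The method is meant to handle complementarity constraints and unstructured degeneracy alike, and (NLP) is a special case of the problems it accepts. It approximately minimizes

$$\phi(x,s)=f(x)+\sum_i\big[\nu s_i-\mu\log(c_i(x)+s_i)-\mu\log s_i\big]$$

for a decreasing sequence of barrier parameters $\mu$. The penalty parameter $\nu$ is raised when the constraint violation or the multipliers are too large.

The convergence theory of CO distinguishes cases according to the behavior of $\nu$. If it stays bounded, limit points are strongly stationary (CO, Theorem 4.1). If the multiplier test drives it to infinity, this is read as a certificate of degeneracy (CO, Theorem 4.3). A natural next step is to make the alternative quantitative, by finding a value of $\nu$ beyond which divergence is certain.

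We show that no computable value of this kind exists, even for one fixed problem. Under the assumptions of §1.3, the method simulates a universal counter machine. This may be unexpected, because it has one penalty parameter, its merit function contains no multiplier estimates, and both $\nu$ and $\mu$ are monotone.

The idea is that barrier terms let a subproblem measure both $\mu$ and $\mu/\nu$ without triggering an update. The objective can then detect when $\log(1/\mu)/\log\nu$ hits one of finitely many prescribed values, which amounts to a divisibility test. A double well in one variable remembers whether $\nu$ is currently being raised. This single bit suffices to run Conway's fraction programs, and without memory the behavior is eventually periodic.

The problem is constructed in §2, and one inner iteration is analyzed in §3. The undecidability results are in §4. Section 5 treats the case without memory, and §6 discusses the scope of the results.

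### 1.1. Related Research

The elastic framework is due to Gould et al. (2003). Eliminating the elastic variables, as in Lemma 1.1, follows their implicit elastic formulation; see also De Marchi and Themelis (2024).

Wächter and Biegler (2000) and Leyffer (2005) give examples on which interior-point methods converge to the wrong point. Gilbert et al. (2005) construct ill-behaved central paths for smooth convex problems, while tame convex problems have convergent ones (Graña Drummond and Peterzil, 2002). These works do not address computability.

Some other algorithms are known to encode computations. Fearnley and Savani (2015) prove PSPACE-completeness results for the simplex method, and Andrade et al. (2022) prove that replicator dynamics is Turing complete. Undecidability for variables that grow at piecewise constant rates goes back to Asarin et al. (1995) and Henzinger et al. (1998). Our arithmetic encoding is that of Conway (1987), and our descent condition is a preconditioned form of that of Absil et al. (2005). We know of no published undecidability result for a penalty-barrier method.

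### 1.2. Notation

The norm $\|\cdot\|$ is Euclidean, and $c^-=\max\{0,-c\}$ componentwise. We write $w=(x,s)$ and

$$\mathcal L(w,y,u)=f(x)+\nu\sum_i s_i-y^T(c(x)+s)-u^Ts .$$

Gradients are taken with respect to $w$. Note that $\nabla\phi=\nabla\mathcal L$ for the *primal multipliers* $y_i=\mu/(c_i+s_i)$ and $u_i=\mu/s_i$.

Throughout, $\tau>1$, $\kappa\in(0,1)$ and $\gamma\in[0.99,1)$ are fixed, and

$$\mu=\kappa^k,\qquad \nu=\tau^n,\qquad \lambda=\log(1/\kappa)/\log\tau,$$

where $k$ and $n$ are nonnegative integers. The values used in CO, §5, are $\tau=2$, $\kappa=1/5$ and $\gamma=0.999$.

### 1.3. Assumptions and Basic Results

Fix $C_0\ge1$. A positive definite matrix $K$ is *admissible* at $w$ if, for all $d=(d_x,d_s)$,

$$d^TKd\le C_0\Big[\|d\|^2+\mu\sum_i\frac{(\nabla c_i^Td_x+d_{s_i})^2}{(c_i+s_i)^2}+\mu\sum_i\frac{d_{s_i}^2}{s_i^2}\Big]. \tag{1.1}$$

We write $\|d\|_K=(d^TKd)^{1/2}$ and $\|r\|_*=(r^TK^{-1}r)^{1/2}$. The solver may choose a different admissible $K$ at every use. The identity is admissible. For suitable $C_0$, so is the preconditioner (3.3) of CO, provided its block $P$ is bounded and its multipliers are at most a constant times the primal ones.

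For (NLP), Algorithm 3.1 of CO with their update rules (4.1) and (4.9) takes the following form.

**Algorithm 1.1 (Outer Iteration $k$).**

*Step 1.* Starting from the previous point $w$, find $(w,y,u)$ with $c(x)+s$, $s$, $y$ and $u$ positive, such that for all $i$,

$$\|\nabla\mathcal L\|_*\le\delta(\mu),\qquad |y_i(c_i+s_i)-\mu|\le\delta(\mu),\qquad |u_is_i-\mu|\le\delta(\mu). \tag{1.2}$$

*Step 2.* If $\|c(x)^-\|>\eta^k$ or $\|y\|>\gamma\nu$, replace $\nu$ by $\tau\nu$. In all cases, replace $\mu$ by $\kappa\mu$.

The additive increment in CO's update is inactive for large $\nu$. Their upper bound (3.2e) on the multipliers may be imposed without affecting what follows. A *run* is an infinite sequence of outer iterations.

**Assumption 1.1.** *The tolerances satisfy $\delta(\mu)/\mu\to0$ as $\mu\to0$, and $\eta^k\ge\kappa^k$.*

**Assumption 1.2.** *Step 1 produces finitely many points $w_0,w_1,\dots$ in the domain of $\phi$. The first is the warm start, the last is the output, and*

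$$\|x_{j+1}-x_j\|\le\tfrac1{10},\qquad \phi(w_j)-\phi(w_{j+1})\ge C_0^{-1}\|\nabla\phi(w_j)\|_*\,\|x_{j+1}-x_j\|. \tag{1.3}$$

Some such assumption is needed, since an unrestricted solver could choose among local minimizers at will. Any other step bound can be accommodated by rescaling the first variable in §2.

For example, take damped steps along $-K^{-1}\nabla\phi$, with capped length, Armijo backtracking and $K\succeq\lambda_0I$ for a fixed $\lambda_0>0$. The last requirement is part of CO's Assumption 4.2. A step $d$ then decreases $\phi$ by at least a fixed multiple of $\|\nabla\phi\|_*\|d\|_K$, and $\|d\|_K\ge\sqrt{\lambda_0}\|d\|$, so (1.3) holds for a suitable $C_0$. On our problems, each inner iteration stays in a compact subset of the domain of $\phi$. This solver therefore reaches (1.2) with the primal multipliers, and runs exist.

**Lemma 1.1.** *Let $g(z,S)=S-\log(z+S)-\log S$ and $h(z)=\min_Sg(z,S)$. Let $\theta(z)\in(0,1)$ solve $1/\theta-1/(1-\theta)=z$.*

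1. *The minimizer satisfies $S=1/(1-\theta)$ and $z+S=1/\theta$. The function $h$ is smooth and convex, with $h'=-\theta$.*
2. *As $z\to\infty$, we have $z\theta(z)\to1$ and $h(z)+\log z\to1$.*
3. *For $l\ge0$ and $a(l)=l(2+l)/(1+l)$,*

$$\theta(-a(l))=\frac{1+l}{2+l},\qquad h(-a(l))=2+l+\log\frac{1+l}{(2+l)^2}.$$

*Proof.* The function $g$ is jointly convex, and $\partial_Sg=0$ reads $1/(z+S)+1/S=1$. This gives the first statement. The others follow by substitution. □

Given rationals $1<r_1<\dots<r_m$ and a positive integer $N$, the *orbit* of $N$ is obtained by repeatedly multiplying by the first $r_i$ that gives an integer. The orbit ends when there is no such $r_i$.

**Lemma 1.2 (after Conway, 1987).** *There are rationals $1<r_1<\dots<r_m$ for which the set $\mathcal H$ of integers with a finite orbit is undecidable.*

*Proof.* There is a counter machine whose halting is undecidable as a function of its initial counters (Minsky, 1967). By alternating between two copies of its program, we may assume that no instruction jumps to itself. Assign distinct odd primes $P_\ell$ to the labels and $\pi_j$ to the counters. Encode label $\ell$ with counter values $m_j$ by any integer $2^eP_\ell\prod_j\pi_j^{m_j}$.

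If instruction $\ell$ increments counter $j$ and jumps to $\ell'$, list the fraction $\pi_jP_{\ell'}/P_\ell$. If it decrements a positive counter $j$ and jumps to $\ell'$, or else jumps to $\ell''$, list $P_{\ell'}/(\pi_jP_\ell)$ followed by $P_{\ell''}/P_\ell$. List nothing for a halting label. Orbits then reproduce computations.

Finally, multiply the fractions by powers of $2$ so that they increase and exceed $1$. The denominators are odd, so no divisibility test changes. □

## 2. The Test Problem

Fix the fractions of Lemma 1.2. Define slopes and weights by

$$(\sigma_0,T_0)=(2,-1),\qquad(\sigma_i,T_i)=(1+r_i,\,1)\quad(i=1,\dots,m).$$

Let $\sigma_{m+1}>\sigma_m$ be an integer and let $T_{m+1}=0$. This last weight is changed only in Theorem 4.2.

Choose an integer $D\ge4$ such that every $D\sigma_i$ is an even integer. If $\lambda$ is rational, require the same of $D/\lambda$. Put $e_i=D(\sigma_i+1/\lambda)$, and let $L$ be a multiple of $8$ with $L\ge8+4\sum_ie_i$. For real $p$ and $v\ne0$, set

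$$\rho_i=\frac{p^{D\sigma_i}}{|v|^{e_i}},\qquad T=\sum_{i=0}^{m+1}\frac{T_i}{1+\Lambda(\rho_i-1)^2},\qquad G=\prod_{i=0}^{m+1}|v|^{2e_i}\big(1+\Lambda(\rho_i-1)^2\big),$$

where $\Lambda$ is a positive integer. Both $G$ and $H=GT$ are polynomials in $p$ and the $|v|^{e_i}$, so they extend to $v=0$.

Let $T_*=T_*(k,n)$ be the value of $T$ when $v^L=\mu$ and $p^L=\mu/\nu$.

**Lemma 2.1.** *If $\Lambda$ is large enough, the following holds for all $k\ge0$ and $n\ge1$. If $k=\sigma_in$, then $|T_*-T_i|\le0.01$. If $k\ne\sigma_in$ for all $i$, then $|T_*|\le0.01$.*

*Proof.* At the given point, $\log_\tau\rho_i=D(k-\sigma_in)/L$. The numerator is an integer. Hence either $\rho_i=1$, which happens for at most one $i$, or $|\rho_i-1|\ge1-\tau^{-1/L}$. □

Fix such a $\Lambda$. For $x\in\mathbb R^4$, we use the abbreviations

$$t=x_1,\qquad l=\frac{3+t}4,\qquad (v,p)=(1+l)(2+l)(4-l)(5-l)\,(x_2,x_3),\qquad q=x_4,$$

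and

$$b(l)=\frac{(1+l)(4-l)}{(2+l)^2(5-l)^2}.$$

With a small rational $\varepsilon>0$ to be fixed in §4, the test problem is (NLP) with

$$\begin{aligned}
f&=v^L\big(1+\varepsilon(\tfrac14t^4-2t^2)\big)-4\varepsilon tq\,v^{L-2}+(qG-v^2H)^2+v^{2L}+q^{2L},\\
c_1&=-a(l)p^L,\qquad c_2=-a(3-l)p^L,\qquad c_3=b(l)v^L,\qquad c_4=\dots=c_7=p^{3L/4}.
\end{aligned}\tag{2.1}$$

The factor in the definition of $(v,p)$ clears all denominators. The data are therefore $C^2$ on $\mathbb R^4$, and they are polynomials with rational coefficients when $\lambda$ is rational.

For $v\neq0$, define $\xi$ by $q=v^2(T+\xi)$, and let $W(t,T)=\frac14t^4-2t^2-4Tt$. Then

$$f=v^L\big(1+\varepsilon W(t,T+\xi)\big)+v^4G^2\xi^2+v^{2L}+q^{2L}. \tag{2.2}$$

The barrier terms will force $v^L\approx\mu$ and $p^L\approx\mu/\nu$. The variable $t$ then moves in the double well $W(\cdot,T_*)$, which tilts when $k=\sigma_in$.

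We will need a lower bound on $f$ for $|t|\le3$. By the choice of $L$, we have $v^4G^2\ge|v|^{L-4}$ for $|v|\le1$, and $v^4G^2\ge1$ for $|v|\ge1$. Young's inequality gives

$$12\varepsilon|\xi|v^L\le\tfrac12v^4G^2\xi^2+72\varepsilon^2(v^L+v^{2L}).$$

Since $T$ is bounded, we may assume that $\varepsilon|W(t,T)|\le\frac14$ and $72\varepsilon^2\le\frac14$. Thus

$$f\ge\tfrac12v^L+q^{2L}+\tfrac12(qG-v^2H)^2\qquad\text{whenever }|t|\le3, \tag{2.3}$$

including at $v=0$ by continuity.

## 3. Analysis of the Inner Iteration

In this section, $C$ and the constants in $O(\cdot)$ are independent of $k$, $n$, $\varepsilon$ and the solver. A term $o(1)$ tends to zero as $\min\{k,n\}\to\infty$, uniformly over the points considered, for fixed $\varepsilon$, $C_0$ and $\delta$. All statements are for $\min\{k,n\}$ sufficiently large.

Introduce the scaled quantities

$$V=e^\alpha=\frac{v^L}{\mu},\qquad P=e^\beta=\frac{\nu p^L}{\mu},\qquad Q=\frac{v^4G^2}{\mu},\qquad S_i=\frac{\nu s_i}{\mu},\qquad z_i=\frac{\nu c_i}{\mu}.$$

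Then

$$z_1=-a(l)P,\qquad z_2=-a(3-l)P,\qquad z_3=\nu b(l)V,\qquad z_4=\dots=z_7=(\nu/\mu)^{1/4}P^{3/4}.$$

Up to an additive constant depending on $\nu$ and $\mu$, the function $\phi/\mu$ equals

$$\Phi=f/\mu+\sum_ig(z_i,S_i)+\log\nu+\log(\nu/\mu)-13 .$$

We work in the region

$$\mathcal R=\{w:\ |t|\le3,\ \Phi(w)\le100\tau/\kappa\},$$

where $0\le l\le3/2$. The leading part of $\Phi$ turns out to be

$$F(t,\alpha,\beta)=e^\alpha-\alpha+h(-a(l)e^\beta)+h(-a(3-l)e^\beta)-3\beta-\log b(l)-8 .$$

By Lemma 1.1, $a(l)\theta(-a(l))=l$ and $h(-a(l))+h(-a(3-l))=7+\log b(l)$. Consequently,

$$F(t,0,0)=0\quad\text{and}\quad\nabla_{\alpha,\beta}F(t,0,0)=0\qquad\text{for all }|t|\le3. \tag{3.1}$$

This is the purpose of $a$ and $b$: moving $t$ changes the multipliers of $c_1$ and $c_2$ without changing the leading part of the merit function.

Since $h$ is convex with $h'<0$, and $a(3-l)>2$, the Hessian of $F$ in $(\alpha,\beta)$ is positive definite. It is uniformly so on compact sets.

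**Lemma 3.1.** *On $\mathcal R$, the following hold.*

1. *$vp\ne0$, $|\alpha|+|\beta|\le C$, $1/C\le S_i\le C$, $z_i+S_i\ge(1+|z_i|)/C$, $1/Q=o(1)$ and $\xi=o(1)$.*
2. *We have the expansion*
$$\Phi=F+\varepsilon VW(t,T)+Q\xi^2+\sum_i\big(g(z_i,S_i)-h(z_i)\big)+o(1) \tag{3.2}$$
*and the lower bound*
$$\Phi\ge\varepsilon W(t,T_*)-C\varepsilon^2-o(1). \tag{3.3}$$
3. *In the local coordinates $(t,\alpha,\beta,\xi,S)$, for every admissible $K$, the coordinate vector $\partial_t$ has $K$-norm at most $C\sqrt{C_0}$. All other coordinate vectors have $K$-norm at most $C\sqrt{C_0}\,\mu^{1/L}$.*

*Proof.* For $z\ge0$, the inequality $z+S\le(1+z)(1+S)$ gives

$$g(z,S)\ge-\log(1+z)+\big[S-\log S-\log(1+S)\big].$$

The bracket is bounded below and tends to infinity as $S\to0$ or $S\to\infty$. For $z\le0$, we have $S>|z|$ and $g(z,S)\ge S-2\log S\ge S/2-C$. Together with (2.3), these give

$$\Phi\ge\tfrac12V+\tfrac12Q\xi^2+P-\log\big(\nu^{-1}+b(l)V\big)-4\log\big((\mu/\nu)^{1/4}+P^{3/4}\big)-C,$$

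where $Q\xi^2$ is read as $(qG-v^2H)^2/\mu$.

Hence $V$, $P$ and $Q\xi^2$ are bounded above on $\mathcal R$. The arguments of both logarithms are then bounded away from zero, and for large $\nu$ so are $V$ and $P$. The brackets for $i\ge3$, and the values $g(z_i,S_i)$ for $i\le2$, are also bounded above. This gives the bounds on $S_i$ and $z_i+S_i$. Finally $Q\ge V/v^4\to\infty$, so $\xi=o(1)$. This proves the first statement.

Expansion (3.2) follows from (2.2), Lemma 1.1 and $q=O(v^2)$. Each $\log\rho_i$ is affine in $(\alpha,\beta)$, with slopes independent of $k$ and $n$. Moreover, $\log(1+\Lambda(\rho-1)^2)$ has a bounded derivative with respect to $\log\rho$. Therefore

$$\nabla_{\alpha,\beta}T=O(1),\qquad\nabla_{\alpha,\beta}\log Q=O(1). \tag{3.4}$$

With $\zeta=\|(\alpha,\beta)\|$, we obtain $F\ge\zeta^2/C$ from (3.1), and $VW(t,T)=W(t,T_*)+O(\zeta)$ from (3.4). Minimizing over $\zeta$ in (3.2) gives (3.3).

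For the last statement, $v$ and $p$ are $O(\mu^{1/L})$, while $q=v^2(T+\xi)$ and $s_i=\mu S_i/\nu$. By (3.4), $\partial_t$ has Euclidean length $O(1)$ in the variables $(x,s)$, and the other coordinate vectors have length $O(\mu^{1/L})$. Along each of them, the derivative of $z_i$ is $O(1+|z_i|)$. Both sums in (1.1) are thus $O(1)$. □

Call $w\in\mathcal R$ *settled* if there are $y,u>0$ that satisfy the last two conditions of (1.2) and

$$\|\nabla\mathcal L\|_*\le\mu^{1-1/(2L)}.$$

An output of Step 1 that lies in $\mathcal R$ is settled. So is any point of $\mathcal R$ with $\|\nabla\phi\|_*\le\mu^{1-1/(2L)}$.

**Lemma 3.2.** *At a settled point, $\|(\alpha,\beta)\|=O(\varepsilon)+o(1)$, $Q\xi^2=o(1)$, and*

$$S_i=\frac1{1-\theta(z_i)}+o(1),\qquad \frac{y_i}\nu=\theta(z_i)(1+o(1)), \tag{3.5}$$

$$\Phi=\varepsilon W(t,T_*)+O(\varepsilon^2)+o(1), \tag{3.6}$$

$$\mu^{-1}\partial_t\mathcal L=\varepsilon\,\partial_tW(t,T_*)+O(\varepsilon^2)+o(1). \tag{3.7}$$

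*Proof.* By Lemma 3.1, the derivative of $\mathcal L/\mu$ along every coordinate other than $t$ is $o(1)$. For $S_i$, this says $1-y_i/\nu-u_i/\nu=o(1)$. Assumption 1.1 gives

$$y_i/\nu=(1+o(1))/(z_i+S_i),\qquad u_i/\nu=(1+o(1))/S_i,$$

so $\partial_Sg(z_i,S_i)=o(1)$. Both $S_i$ and the minimizer of $g(z_i,\cdot)$ are at most $C$, and $\partial_S^2g\ge S^{-2}$. This proves (3.5), and also $g(z_i,S_i)-h(z_i)=o(1)$.

The derivative in $\xi$ gives $2Q\xi-4\varepsilon tV=o(1)$. Hence $Q\xi^2=O(1/Q)=o(1)$. By (3.4), the derivatives of $Q\xi^2$ in $\alpha$ and $\beta$ are $o(1)$ too, and $Q\xi^2$ does not depend on $t$.

Using (3.5), and $z_i\theta(z_i)\to1$ for $i\ge3$, we obtain

$$\mu^{-1}\partial\mathcal L=\partial\big(F+\varepsilon VW(t,T)\big)+o(1)\qquad\text{for }\partial\in\{\partial_t,\partial_\alpha,\partial_\beta\}.$$

Thus $\nabla_{\alpha,\beta}F=O(\varepsilon)+o(1)$, and uniform convexity gives the bound on $(\alpha,\beta)$. Because (3.1) holds identically in $t$, both $F$ and $\partial_tF$ are $O(\alpha^2+\beta^2)$. Equations (3.6) and (3.7) follow. □

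After a parameter update, the warm start may have a merit value above the hump of the double well. The next lemma shows that the solver cannot use this excess to cross the hump.

**Lemma 3.3.** *Suppose that $w_0\in\mathcal R$ and that the inner iterates $w_0,\dots,w_j$ all have $|t|\le3$. Then, for $i\le j$,*

$$W(t_j,T_*)\le W(t_i,T_*)+O(\varepsilon)+o(1).$$

*Proof.* All these iterates lie in $\mathcal R$. By (3.3), the total decrease of $\phi$ along them is $O(\mu)$. At an unsettled iterate, $\|\nabla\phi\|_*>\mu^{1-1/(2L)}$. By (1.3), the steps taken from unsettled iterates therefore have total length $O(C_0\mu^{1/(2L)})=o(1)$ in $x$.

If none of $w_i,\dots,w_j$ is settled, then $t_j=t_i+o(1)$ and we are done. Otherwise, let $w_{i'}$ be the first settled one, so that $t_{i'}=t_i+o(1)$. By (3.3) and (3.6),

$$\varepsilon W(t_j,T_*)-C\varepsilon^2-o(1)\le\Phi(w_j)\le\Phi(w_{i'})\le\varepsilon W(t_i,T_*)+C\varepsilon^2+o(1).$$

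Division by $\varepsilon$ completes the proof. □

If the output of Step 1 lies in $\mathcal R$, then (1.2) and Lemma 3.1 also give $\mu^{-1}\partial_t\mathcal L=o(1)$. Lemmas 3.2 and 1.1 then yield

$$t^3-4t-4T_*=O(\varepsilon)+o(1), \tag{3.8}$$

$$\frac{\|y\|^2}{\nu^2}=\Theta(l)+O(\varepsilon)+o(1),\qquad \Theta(l)=\Big(\frac{1+l}{2+l}\Big)^2+\Big(\frac{4-l}{5-l}\Big)^2. \tag{3.9}$$

## 4. Global Behavior

Fix $\varepsilon$ so small that the terms $O(\varepsilon)$ and $O(\varepsilon^2)/\varepsilon$ of §3 are below $10^{-4}$. This completes the definition of (2.1), which depends only on $\tau$, $\kappa$ and the fractions. Then choose $N_0$, depending also on $C_0$ and $\delta$, so that §3 applies for $k,n\ge N_0$ with all terms $o(1)$ below $10^{-4}\varepsilon$.

Call a warm start *ready* if it lies in $\mathcal R$ for the current parameters and $1.9\le|t|\le2.5$.

**Lemma 4.1.** *Let $k,n\ge N_0$ and let the warm start be ready. Then all inner iterates have $|t|<2.7$, and the output is ready for the next outer iteration. Moreover:*

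1. *If $k=2n$, the output has $t<0$. If $k=\sigma_in$ with $1\le i\le m$, it has $t>0$. Otherwise, $t$ keeps the sign it had at the warm start.*
2. *The violation test does not fire, and the multiplier test fires if and only if the output has $t>0$.*

*Proof.* By Lemma 2.1, $T_*$ is within $0.01$ of $-1$, $1$ or $0$ in the three cases respectively. In all cases, $\partial_tW\ge1.5$ on $[2.5,2.8]$. The first iterate with $t\ge2.7$ would have $t\le2.8$ and would be preceded by one with $t\in[2.5,2.6]$. Between the two, $W$ would increase by at least $0.15$, contrary to Lemma 3.3. The case $t\le-2.7$ is symmetric.

Suppose $T_*$ is near $1$. By (3.8), the output satisfies $|t^3-4t-4|\le0.05$. Since $t^3-4t<3.1$ for $t\le2$, this forces $2<t<2.5$. The case of $T_*$ near $-1$ is symmetric.

Suppose $T_*$ is near $0$. Then the output has $t$ within $0.1$ of $-2$, $0$ or $2$. To pass from $t\ge1.9$ to $t\le0.1$, the iterates would have to visit $[1.4,1.5]$ and later $[1,1.1]$. As $\partial_tW\le-2.5$ on $[1,1.5]$, this contradicts Lemma 3.3. By symmetry, the first statement follows, with $1.9\le|t|\le2.5$ in all cases.

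The violation is $O(\mu/\nu)$, which is less than $\eta^k$ for $N_0$ large. The function $\Theta$ is concave on $[0,3]$ and symmetric about $3/2$, hence increasing on $[0,3/2]$. If $t>0$, then $\Theta(l)\ge\Theta(1)=145/144$. If $t<0$, then $\Theta(l)\le\Theta(1/2)<0.97$. Since $0.98<\gamma^2<1$, the second statement follows from (3.9).

It remains to bound $\Phi$ after the update. By Lemma 3.2, the output satisfies

$$f\le4\mu,\qquad V,P\ge\tfrac12,\qquad\tfrac12\le S_i\le8,\qquad z_i+S_i\ge\tfrac12. \tag{4.1}$$

The update multiplies each of $f/\mu$, $V$, $P$, $S_i$ and $z_i$ by a factor in $[1,\tau/\kappa]$. Using $z_i+S_i\ge z_i$ for $i\ge3$, and $b(l)\ge1/125$, the new value of $\Phi$ is at most

$$60\tau/\kappa+12\log2+\log250-13<100\tau/\kappa. \qquad\square$$

For $N\ge N_0$, a *run with input $N$* is a run that starts from

$$\mu=\kappa^{N_0},\quad\nu=\tau^N,\quad t=-2,\quad v=\mu^{1/L},\quad p=(\mu/\nu)^{1/L},\quad q=v^2T,\quad s_i=6\mu/\nu .$$

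This point satisfies (4.1), so it is ready.

**Theorem 4.1.** *Under Assumptions 1.1 and 1.2, every run of Algorithm 1.1 on (2.1) with input $N\ge N_0$ has bounded iterates $x$ and behaves as follows.*

1. *If $N\in\mathcal H$, the penalty parameter is eventually constant and equal to $\tau^{N^*}$, where $N^*$ is the last element of the orbit of $N$.*
2. *If $N\notin\mathcal H$, the multiplier test fires infinitely often and $\nu\to\infty$. The iterates do not converge, and all their limit points are feasible and violate the Mangasarian–Fromovitz constraint qualification.*

*It is undecidable from $N$ which case occurs. No total computable function of $N$ bounds the final penalty parameter in the first case.*

*Proof.* By induction, Lemma 4.1 applies at every outer iteration. Suppose that $t<0$, $n=N$ and $k\le2N$, as at the start. Then $n$ stays equal to $N$ while $k$ increases, until $k=(1+r_i)N$ for some $i\in\{1,\dots,m\}$.

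The index $k$ runs through the integers and the $r_i$ increase. This event therefore occurs for the first $i$ such that $r_iN$ is an integer. If there is no such $i$, the penalty parameter never changes again.

Otherwise $t$ becomes positive, and the pairs $(k,n)$ are successively

$$\big((1+r_i)N+j,\ N+j\big),\qquad j=0,1,2,\dots$$

The sign of $t$ remains positive until $k=2n$, which happens at $j=(r_i-1)N$. At that iteration $t$ becomes negative, with $n=r_iN$. This is the original situation, with $N$ replaced by its successor in the orbit.

The statements on $\nu$ follow. If the orbit is infinite, then $t$ changes sign infinitely often while $|t|\ge1.9$. In both cases $v$, $p$ and $q$ tend to zero, so all constraints and their gradients vanish at every limit point.

The set $\mathcal H\cap[N_0,\infty)$ is undecidable by Lemma 1.2. Orbits are strictly increasing, so a computable bound on $\tau^{N^*}$ would decide it. □

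In Theorem 4.1, the two cases differ in the certificate that the method delivers, but the objective tends to zero in both. A modification of the data makes the objective value depend on the outcome as well.

**Theorem 4.2.** *There is a problem (NLP) with four variables, eight constraints, $C^2$ data and optimal value $-1$ that has the following property. Under Assumptions 1.1 and 1.2, and for $N_0$ large enough, every run with input $N\ge N_0$ satisfies:*

1. *If $N\in\mathcal H$, some outer iterate has objective value at most $-0.99$ and constraint violation at most the current $\mu$.*
2. *If $N\notin\mathcal H$, every iterate has nonnegative objective value.*

*The data are piecewise polynomial when $\lambda$ is rational.*

*Proof.* Repeat the construction with $T_{m+1}=-10$. Choose $C^2$ piecewise polynomial functions of $x_1$ as follows.

- $\chi$ is nondecreasing, equals $x_1$ on $[-2.9,2.9]$, and equals $\pm3$ for $\pm x_1\ge4$.
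- $\omega$ is nondecreasing, equals $0$ for $x_1\le-5$, and equals $1$ for $x_1\ge-4$.
- $\psi$ equals $(x_1+5)^2-1$ for $x_1\le-5$, is nondecreasing on $[-5,-4]$, vanishes on $[-4,4]$, and equals $(x_1-4)^3$ for $x_1\ge4$.
- $c_8$ equals $1$ for $x_1\ge-2.8$, has negative derivative for $x_1<-2.8$, and is affine for $x_1\le-3$.

Put $t=\chi(x_1)$ in (2.1), add the constraint $c_8\ge0$, and use the objective

$$\tilde f=\psi+\omega f+(1-\omega)f_0,\qquad f_0=\tfrac12v^L+q^{2L}.$$

By (2.3), $\tilde f\ge\psi+f_0$. The optimal value is thus $-1$, attained at $(-5,0,0,0)$. Since $s_2>2p^L$, the sublevel sets of $\phi$ are compact, and the sets $\{\phi\le1\}$ are bounded uniformly for $\mu\le1\le\nu$.

For $-4\le x_1\le2.9$, the analysis of §3 applies with $x_1$ as the first coordinate and $c_8$ treated like $c_3$. We add $\log(\nu/\mu)-1$ to the definition of $\Phi$. The right-hand sides of (3.2), (3.3) and (3.6) gain the term $-\log c_8$, and (3.7) becomes

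$$\mu^{-1}\partial_{x_1}\mathcal L=\chi'\cdot\big(\varepsilon\,\partial_tW(t,T_*)+O(\varepsilon^2)\big)-c_8'/c_8+o(1). \tag{4.2}$$

The proof of Lemma 4.1 uses only points with $|x_1|\le2.8$, and its final bound has room for the eighth elastic variable. The run therefore follows the orbit of $N$ as before, unless it reaches $k=\sigma_{m+1}n$. Since $\sigma_{m+1}$ is an integer, this happens exactly when the orbit ends. The second statement follows.

Now consider the iteration with $k=\sigma_{m+1}n$. It starts with $-2.5\le x_1\le-1.9$, and $\partial_tW\ge24$ on $[-3,3]$. As in Lemma 3.3, a settled iterate occurs before $x_1$ has moved by $0.1$. From then on, (3.3) and (3.6) exclude $x_1\in[0,0.1]$, so all inner iterates have $x_1<0$.

On $[-4,0]$, the right-hand side of (4.2) is at least a positive constant minus $o(1)$, which is incompatible with (1.2). Hence the output has $x_1<-4$. It also lies in a fixed bounded set, because $n\le k$ and so $\phi(w_0)=O(\mu\log(\nu/\mu))\le1$.

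Let $d$ be a bounded direction along which all $\log(c_i+s_i)$ and $\log s_i$ have bounded derivatives at the output. By (1.1) and (1.2), $\nabla\mathcal L^Td=o(\mu)$, and therefore

$$\nabla\tilde f^Td_x+\nu\sum_id_{s_i}=O(\mu). \tag{4.3}$$

The direction $s_8\partial_{s_8}$ gives $\nu s_8=O(\mu)$, so $\mu/C\le y_8\le C\mu$. For $x_1<-4$, only $\psi$, $\omega$ and $c_8$ depend on $x_1$. The direction $\partial_{x_1}$ thus gives

$$\psi'+\omega'(f-f_0)+y_8|c_8'|=o(\mu).$$

The first two terms are nonnegative on $[-5,-4]$. Hence $x_1<-5$ and $\psi'=O(\mu)$, so that $\tilde f=-1+f_0+O(\mu^2)$.

Finally, apply (4.3) to the direction

$$L^{-1}(x_2\partial_{x_2}+x_3\partial_{x_3}+x_4\partial_{x_4})+s_1\partial_{s_1}+s_2\partial_{s_2}.$$

It scales $c_i+s_i$ at unit rate for $i\le2$, and $c_i\ge0$ for $i\ge3$, so it is of the required kind. We obtain $\frac12v^L+2q^{2L}+\nu(s_1+s_2)=O(\mu)$. Therefore $\tilde f=-1+O(\mu)$, and the violation is at most $s_1+s_2=O(\mu/\nu)$. □

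## 5. Subproblems with a Single Stationary Point

The construction uses the warm start to remember which of two wells is occupied. We now show that, for semialgebraic data and exact solves, some memory is necessary.

**Theorem 5.1.** *Let $f$ and $c$ be semialgebraic, let $\lambda$ be rational, and let $\eta^k$ be a semialgebraic function of $\mu$. Suppose that $\phi$ has exactly one stationary point for each $(\nu,\mu)$, and that Step 1 returns this point with its primal multipliers.*

*Then there is a constant $C$, independent of the initial pair $(k_0,n_0)$, such that the decisions of Step 2 are periodic, with period at most $C$, after at most $C(k_0+n_0+1)$ iterations. In particular, boundedness of $\nu$ is decidable from $(k_0,n_0)$. If $\nu$ is bounded, its final value is at most a fixed polynomial in the initial value of $\nu/\mu$.*

*Proof.* Let $U$ be the set of pairs $(k,n)$ at which $\nu$ is raised. By the Tarski–Seidenberg theorem, membership in $U$ depends on the signs of finitely many polynomials in $(\mu,\nu)$. Each has the form $\sum_jb_j\tau^{E_j(k,n)}$, where the $E_j$ are rational linear forms.

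We claim that, for some $R$, the sign of such a sum depends only on the differences $E_i-E_j$ truncated to $[-R,R]$. Otherwise there are two sequences of lattice points with different signs, whose truncated differences agree as $R\to\infty$. The differences lie in a discrete set. Along a subsequence, each is therefore constant or tends to $\pm\infty$, in the same way for both sequences.

Group together the terms whose differences are constant. Along both sequences, the sign is eventually that of the dominant group among those with nonzero sum, or zero if there is none. This contradiction proves the claim. Hence $U$ is a Boolean combination of finitely many rational half-planes.

Outside a bounded set, the quadrant therefore splits into strips around finitely many rational rays, and sectors between them. In a sector, membership in $U$ is constant. In a strip, it depends only on the signed distance to the ray, which takes finitely many values at lattice points. We include the rays with directions $(1,0)$, $(1,1)$ and $(0,1)$, and we widen every strip by two units.

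The pair $(k,n)$ moves by $(1,1)$ on $U$ and by $(1,0)$ elsewhere. It leaves the bounded set for good within a bounded number of steps. If it stays in one strip long enough to repeat a signed distance, its moves are periodic from then on.

If it leaves a widened strip, it does so by the move of the adjacent sector, which must point away from that strip. Neither move points into the interior of a sector, so this move cannot also point away from the next strip. The walk thus continues straight forever, or it reaches the next strip in $O(k+n)$ steps and never crosses back.

Each strip is therefore left at most once, and each crossing multiplies $k+n$ by at most a constant. This proves the periodicity statement. If $\nu$ is bounded, the periodic part contains no update, and the remaining statements follow. □

## 6. Discussion

Theorems 4.1 and 4.2 do not contradict the convergence theorems of CO. They limit how far those theorems can be made effective. A rule that declares divergence once $\nu$ exceeds a computable function of the problem and the initial data misclassifies some runs. On the problem of Theorem 4.2, it also stops some runs that would later have come near the optimal value. Under the hypotheses of Theorem 5.1, by contrast, a polynomial threshold is correct.

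Like the theory of CO, these results concern infinite runs in exact arithmetic. During the simulation, the iterates are nearly feasible and have small objective gradients, so a practical stopping test could accept them. The examples have unstructured degeneracy and contain no complementarity constraints.

The factors $\tau=2$, $\kappa=1/5$ and $\gamma=0.999$ of CO's implementation are covered, with real powers $|v|^{e_i}$ in the data. The choice $\kappa=1/4$ gives polynomials. The implementation's centrality tolerance $1.1\mu$ is not covered by Assumption 1.1, and we have not verified Assumption 1.2 for its trust-region solver.

We leave open whether polynomial data suffice when $\lambda$ is irrational, and whether the same phenomenon can be produced by linear constraints and complementarity constraints alone.

## References

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

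G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.

E. Asarin, O. Maler, and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138:35–65, 1995.

J. H. Conway. FRACTRAN: a simple universal programming language for arithmetic. In *Open Problems in Communication and Computation*, pages 4–26. Springer, 1987.

Z. Coulibaly and D. Orban. An ℓ₁ elastic interior-point method for mathematical programs with complementarity constraints. Cahier du GERAD G-2009-74, 2009. All numbered citations refer to this report.

A. De Marchi and A. Themelis. A penalty barrier framework for nonconvex constrained optimization. arXiv:2406.09901, 2024.

J. Fearnley and R. Savani. The complexity of the simplex method. In *Proceedings of the 47th ACM Symposium on Theory of Computing*, 2015.

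J. Ch. Gilbert, C. C. Gonzaga, and E. Karas. Examples of ill-behaved central paths in convex optimization. *Mathematical Programming*, 103:63–94, 2005.

N. I. M. Gould, D. Orban, and Ph. L. Toint. An interior-point ℓ₁-penalty method for nonlinear optimization. Technical Report RAL-TR-2003-022, Rutherford Appleton Laboratory, 2003.

L. M. Graña Drummond and Y. Peterzil. The central path in smooth convex semidefinite programs. *Optimization*, 51:207–233, 2002.

T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya. What's decidable about hybrid automata? *Journal of Computer and System Sciences*, 57:94–124, 1998.

S. Leyffer. The penalty interior-point method fails to converge. *Optimization Methods and Software*, 20:559–568, 2005. arXiv:math/0310357.

M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Mathematical Programming*, 88:565–574, 2000.
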